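\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\sI{\mathcal{I}}
\def\sL{\mathcal{L}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\eps{\varepsilon}
\def\Id{\mathrm{Id}}
\DeclareMathOperator{\gap}{gap}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\rbcd{\textbf{RBCD$_0$}}
\def\db{\textbf{RBCD-DB}}
\def\sdb{\textbf{RBCD-SDB}}
\def\arbcd{\textbf{ARBCD}}

\begin{document}

\title{Randomized block methods for optimal transport and the critical size of their subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random block coordinate descent (RBCD) solves a discrete optimal transport (OT) problem by repeatedly re-optimizing the current plan on a small random working set. Xie, Wang and Zhang proved a linear rate with a constant of roughly $(n!)^{-2}$, and observed that the method starts fast and then slows down. We determine, up to a constant factor, how large the working sets have to be. Consider the quadratic cost between two clouds of $n$ points in $\bR^d$, $d\ge3$, an accuracy $\eps$, and the worst case over the clouds and the initial plan. For their submatrix methods the critical size is $n\eps^{-d/2}$. Above it, $\Theta(\log(1/\eps))$ visits per entry of the plan are necessary and sufficient. Below it, with or without momentum, the number of iterations is exponential in $1/\eps$, up to logarithmic factors in the exponent. Among all selection rules that see the iterates but not the costs, the smallest critical size is $\eps^{-d}$, and mini-batches of matched pairs attain it. In dimension one there is no such transition, and we compute the exact rate constant. We also show that the factorial in the known rate cannot be removed, even when the method starts from the product plan.
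\end{abstract}

\section{Introduction}

\paragraph{Background and motivation}
The OT problem between two measures with $n$ atoms is a linear program (LP) in $n^2$ variables. A simple way to keep the computation small is to choose a few variables at random, optimize over them exactly, and repeat. Wang, Xin and Zhang \cite{WXZ} did this with $m\times m$ submatrices of the plan in order to train a generative model. Xie, Wang and Zhang \cite{XWZ} recast the procedure as RBCD and proposed four methods, called \rbcd, \db, \sdb{} and \arbcd. They proved that the expected optimality gap contracts by a factor $1-v$ per iteration. For \db{} with a band of width $p$ their constant is
\[
v\ \ge\ \frac{n(p-2)}{(n^2-3)(n!)^2}.
\]
This bound gives no information about a run of realistic length. The experiments in \cite[Section 5.1]{XWZ} show a fast initial decrease, followed by a steady fall in the empirical value of $v$, which the authors leave for future study. They choose the subproblem size by experiment. So two basic questions remain: how many iterations do these methods need, and how large must the subproblems be for a given accuracy?

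\paragraph{Theoretical contributions}
We answer both questions for the quadratic cost. Let $l=m^2$ be the size of the working sets, at most a small constant times $n^2$. Let $k^*(\eps)$ be the number of iterations needed for an expected gap $\eps\ge 1/n$, in the worst case over point clouds of unit diameter in $\bR^d$ and over initial plans. For $d\ge3$, Theorem~\ref{thm:main} shows that \sdb{} and \arbcd{} satisfy
\[
\begin{array}{ll}
k^*(\eps)=\Theta\Big(\dfrac{n^2}{l}\log\dfrac1\eps\Big) &\quad\text{if } l\ge \bar c\,n\eps^{-d/2},\\[3mm]
\dfrac{c}{\eps\log^2(1/\eps)}\le \log k^*(\eps)\le \dfrac{\bar c\log n}{\eps}&\quad\text{if } l\le c\,n\eps^{-d/2},
\end{array}
\]
with constants $c,\bar c$ independent of $n$, $l$ and $\eps$. Thus a constant factor in the subproblem size separates the ideal rate $v\asymp l/n^2$ from exponential time.

We then ask whether a better selection rule can do more. We allow any rule that depends on the past iterates but does not read the costs, which includes momentum of any kind. Every such rule needs exponential time if $l\le c\eps^{-d}$. Conversely, sampling pairs that are currently matched is fast once $l\ge\bar c\eps^{-d}$, for any $n$. Stalling at the same accuracy, for a stretched exponential time, already occurs for a uniform random cloud and a slightly rotated copy of it (Proposition~\ref{prop:random}).

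There are two further results. In dimension one the best rate constant of a submatrix step is exactly $\big(\frac{m(m-1)}{n(n-1)}\big)^2$ (Theorem~\ref{thm:1d}). In dimension four, \db{} and \sdb{} can need $(n!)^2/p^{O(n)}$ iterations to reach an accuracy polynomial in $1/n$, from any prescribed initial plan (Theorem~\ref{thm:cold}).

\paragraph{Previous research on block and mini-batch methods}
We know of no earlier bound for the methods of \cite{XWZ} that is polynomial in $n$, and of no lower bound on their iteration counts. Related work mostly describes limit points. It covers pairwise exchanges \cite{Puc,JLQY}, mini-batches of matched pairs \cite{DDCF}, and reflow with mini-batch OT \cite{CH}. The plans at which such methods stop have no short improving cycle and need not be optimal, as in the hexagon example of \cite{XWZ}. Stalling due to a rotation has also been observed for domain decomposition \cite{BMS}. For $d\ge3$ our transition occurs at batch sizes far above the length of the improving cycles. Such cycles fit easily into a batch, but are almost never drawn.

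A single round of independent mini-batches is studied in \cite{FZFGC,BDN}. The closest precursor of our upper bound is the estimate of the empirical OT cost by chaining over dual potentials \cite{CRLVP,HSM}. For matched pairs and $d\ge5$ that estimate would give the right error $m^{-2/d}$. For $d\le4$ it gives only $m^{-1/2}$, up to a logarithm. We use a one-sided multiplicative form of chaining, which also handles fractional plans and independently sampled rows and columns. Controlling a sampled LP through its dual solutions is in the spirit of \cite{Cla,Ass}.

\paragraph{Existing algorithms for OT}
Methods that use the costs to decide what to update are not subject to our lower bounds. The network simplex method can be run with polynomially many pivots \cite{Orl}, each on a working set of size $2n$. First-order and interior point methods can also be run in small memory \cite{AJJST,BSW}. Our results measure what is lost when the working set is chosen without looking at the costs.

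\paragraph{Organization}
Section~\ref{sec:setup} describes the methods. Section~\ref{sec:upper} analyzes the fast phase. Section~\ref{sec:lower} analyzes the slow phase and proves the main theorem. Section~\ref{sec:cold} treats a prescribed initial plan, and Section~\ref{sec:conclusion} lists what remains open. A geometric lemma is proved in the appendix.

\medskip\noindent{\it Notation.}
For matrices $X,Y$ and a set $\sI$ of entries, $\ip XY_{\sI}=\sum_{(i,j)\in\sI}X_{ij}Y_{ij}$. We drop $\sI$ when it contains all entries. The Euclidean norm is $|\cdot|$, the identity matrix is $\Id$, and $(\cdot)_+$ is the entrywise positive part. We write $(n)_j=n(n-1)\cdots(n-j+1)$ and use the bound $(n)_j\ge(n/e)^j$. The letters $c$ and $\bar c$ denote small and large positive constants that may change from line to line. These, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $d$ and on the parameter $s$ below.

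\section{Optimal transport problems and working set selection}\label{sec:setup}

Let $C\in[0,1]^{n\times n}$, and let $r^1,r^2$ be probability vectors whose largest entry is $r$. A \emph{plan} is a matrix $X\ge0$ with row sums $r^1$ and column sums $r^2$. The OT problem is to minimize $\ip CX$ over plans, and $\gap(X)$ is the difference between $\ip CX$ and the minimum. In a \emph{point cloud instance}, the marginals are uniform and $C_{ij}=|x_i-y_j|^2$, where all points lie in a ball of diameter one in $\bR^d$. A \emph{permutation plan} is a permutation matrix divided by $n$.

For a working set $\sI$ of entries, put
\begin{equation}\label{eq:sub}
q(X;\sI)=\min\{\ip C{Y-X}: Y\text{ is a plan that equals $X$ outside }\sI\}\le0 .
\end{equation}
An iteration chooses $\sI_k$ and replaces $X^k$ by any minimizer $X^{k+1}$ in \eqref{eq:sub}. Throughout, $l$ is an upper bound on $|\sI_k|$.

A \emph{cycle} is a matrix $E$ whose entries alternate between $+1$ and $-1$ along a cycle of the complete bipartite graph and vanish elsewhere. Its cost is $\ip CE$. The difference of two plans is a nonnegative combination of cycles that agree with it in sign \cite[Theorem 3]{XWZ}. Hence a feasible point of \eqref{eq:sub} is a minimizer if and only if every cycle in $\sI$ that is a feasible direction there has nonnegative cost. It is the only minimizer if all these costs are positive.

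\paragraph{The methods of \cite{XWZ}}
\begin{itemize}
\item \rbcd{} draws $l$ entries uniformly without replacement.
\item \db{} applies independent uniform row and column permutations to a cyclic band of $p\ge3$ consecutive diagonals.
\item \sdb{} draws such a band with probability $s$. Otherwise it takes a \emph{submatrix step}: $\sI_k=R\times S$, where $R$ and $S$ are independent uniform sets of $m<n$ rows and columns.
\item \arbcd{} follows \sdb{} with one exception. At every $T$th iteration, if the plan differs in more than $m^2$ entries from its value after the last momentum step (initially, from $X^0$), it takes a momentum step on $m^2$ of those entries.
\end{itemize}
For the last two methods we assume $0<s<1$, $T\ge2$ and $np\le m^2=l$, as in the experiments of \cite{XWZ}.

\paragraph{Other selection rules}
We compare these methods with the following one, which is the assignment update used in \cite{DDCF}.

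\begin{algorithm}[H]\caption{Block coordinate descent on matched pairs}\label{alg:pair}
\begin{algorithmic}
\STATE {\bf (Initialization)} Take a permutation plan $X^0$ and a batch size $m$.
\FOR{$k=0,1,2,\dots$}
\STATE {\bf Step 1.} Draw a uniform set $R$ of $m$ rows. Let $S$ be the columns matched to them by $X^k$.
\STATE {\bf Step 2.} Let $X^{k+1}$ be a permutation plan that solves \eqref{eq:sub} for $X^k$ and $\sI_k=R\times S$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{definition}
A method is \emph{blind} if $\sI_k$ is a function of $X^0,\dots,X^k$ and of random bits that are independent of the instance.
\end{definition}

All five methods above are blind. A blind method may use unlimited memory and computation to choose its working sets.

\section{Random block coordinate descent with large submatrices}\label{sec:upper}

The analysis in \cite{XWZ} rests on the expected Gauss--Southwell-$q$ rule $\bE\,q(X;\sI)\le-v\gap(X)$. We show that submatrices satisfy this rule with a large constant $v$, provided an additive error is allowed. We begin with arbitrary costs and marginals.

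Call $(u,w)$ a conjugate pair if $u_i=\min_j(C_{ij}-w_j)$ and $w_j=\min_i(C_{ij}-u_i)$ for all $i,j$. Let $\sL$ be the set of reduced cost matrices $L_{ij}=C_{ij}-u_i-w_j$ of conjugate pairs. Each row of $L$ contains a zero, and the entries of $w$ differ by at most one. Therefore $0\le L\le2$.

\begin{lemma}\label{lem:dual}
For every plan $X$ and all nonempty sets $R,S$,
\[
-q(X;R\times S)=\min_{L\in\sL}\ip XL_{R\times S}.
\]
In particular, $\gap(X)=\min_{L\in\sL}\ip XL$.
\end{lemma}
\begin{proof}
If $Y$ is feasible in \eqref{eq:sub} and $L\in\sL$, then $\ip C{X-Y}=\ip L{X-Y}\le\ip XL_{R\times S}$.

For the converse, LP duality gives $(u_i)_{i\in R}$ and $(w_j)_{j\in S}$ with $u_i+w_j\le C_{ij}$ on $R\times S$ and
\[
-q(X;R\times S)=\sum_{R\times S}X_{ij}(C_{ij}-u_i-w_j).
\]
For all $i$ and $j$ define successively
\[
u'_i=\min_{j\in S}(C_{ij}-w_j),\qquad w'_j=\min_i(C_{ij}-u'_i),\qquad u''_i=\min_j(C_{ij}-w'_j).
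\]
Then $(u'',w')$ is a conjugate pair, $u''\ge u'\ge u$ on $R$, and $w'\ge w$ on $S$. Its reduced cost matrix satisfies $\ip XL_{R\times S}\le-q(X;R\times S)$.
\end{proof}

So the gap is the minimum of a nonnegative loss, and the progress of a step is the minimum of the same loss on a sample. The extension of the dual solution uses the product form of the working set. It is not available for a band or for a uniform set of entries.

Put $\rho=m^2/n^2$ for a submatrix step and $\rho=m/n$ for a step of Algorithm~\ref{alg:pair}. We call $\beta=\rho/r$ the \emph{effective batch size}. For uniform marginals it equals $l/n$ and $\sqrt l$, respectively.

\begin{lemma}\label{lem:laplace}
For either kind of step from a plan $X$, and every $F\in[0,1]^{n\times n}$,
\[
\bE\exp\Big(\frac{\tfrac25\rho\ip XF-\ip XF_{\sI}}{r}\Big)\le1 .
\]
\end{lemma}
\begin{proof}
Let $\alpha=m/n$, $a\in[0,1]^n$ and $\lambda>0$. Maclaurin's inequality and convexity of the exponential give
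\begin{equation}\label{eq:mac}
\bE\, e^{-\lambda\sum_{i\in R}a_i}\le\Big(\frac1n\sum_ie^{-\lambda a_i}\Big)^m\le\exp\Big(-\alpha(1-e^{-\lambda})\sum_ia_i\Big).
\end{equation}
For Algorithm~\ref{alg:pair}, take $\lambda=1$ and let $a_i$ be the value of $F$ at the matched entry of row $i$.

For a submatrix step, condition on $S$ and apply \eqref{eq:mac} with $\lambda=1$ and $a_i=r^{-1}\sum_{j\in S}X_{ij}F_{ij}$. Then apply \eqref{eq:mac} to $S$, with $\lambda=\alpha(1-1/e)$ and $a_j=r^{-1}\sum_iX_{ij}F_{ij}$. The claim follows because $1-e^{-\alpha(1-1/e)}\ge\frac25\alpha$ for $0\le\alpha\le1$.
\end{proof}

Let $H(t)$ be the logarithm of the least number of balls of radius $t$, in the entrywise maximum norm, that cover $\sL$. With $t_h=2^{1-h}$, define
\[
\Phi(\beta)=\inf_{J\ge0}\Big\{4t_J+\frac{30}\beta\sum_{h=1}^Jt_hH(t_h)\Big\}.
\]

\begin{theorem}\label{thm:gsq}
A submatrix step from any plan $X$, and a step of Algorithm~\ref{alg:pair} from any permutation plan $X$, satisfy
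\[
\bE\,q(X;\sI)\le-\tfrac25\rho\,\big(\gap(X)-\Phi(\beta)\big).
\]
\end{theorem}
\begin{proof}
Fix a smallest cover at each radius $t_h$, with the single center $0$ for $h=0$. For $L\in\sL$, let $L^h$ be a center within distance $t_h$ of $L$, and put $F^h=(L^h-3t_h)_+$. Entrywise,
\[
L-4t_h\le L^h-3t_h\le L-2t_h=L-4t_{h+1}.
\]
It follows that
\[
F^0=0,\qquad 0\le F^h-F^{h-1}\le6t_h,\qquad L-4t_J\le F^J\le L .
\]
The increments are nonnegative, so Lemma~\ref{lem:laplace} applies to each of them after scaling.

Write $Z(F)=\frac25\rho\ip XF-\ip XF_{\sI}$, which is linear in $F$. For any family of $M$ matrices with entries in $[0,1]$, Jensen's inequality and Lemma~\ref{lem:laplace} give
\[
\bE\max_FZ(F)\le r\log\sum_F\bE\, e^{Z(F)/r}\le r\log M.
\]
As $L$ varies, the increment $F^h-F^{h-1}$ takes at most $e^{2H(t_h)}$ values. Summing over $h$, we obtain
\[
\bE\max_{L\in\sL}Z(F^J)\le12r\sum_{h=1}^Jt_hH(t_h).
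\]
By Lemma~\ref{lem:dual}, $\ip X{F^J}\ge\gap(X)-4t_J$ for every $L$. By the same lemma,
\[
-q(X;\sI)\ge\min_{L\in\sL}\ip X{F^J}_{\sI}\ge\tfrac25\rho\big(\gap(X)-4t_J\big)-\max_{L\in\sL}Z(F^J).
\]
Take expectations and optimize over $J$.
\end{proof}

\begin{corollary}\label{cor:fast}
For a point cloud instance and $\beta\ge1$, we have $\Phi(\beta)\le\bar c\beta^{-2/d}$ if $d\ge3$, and $\Phi(\beta)\le\bar c\log(2\beta)/\beta$ if $d=2$. Moreover,
\begin{align*}
\bE\gap(X^k)&\le\Phi(m^2/n)+\exp\Big(-\frac{(1-s)m^2k}{5n^2}\Big)&&\text{for \sdb{} and \arbcd},\\
\bE\gap(X^k)&\le\Phi(m)+\exp\Big(-\frac{2mk}{5n}\Big)&&\text{for Algorithm~\ref{alg:pair}}.
\end{align*}
\end{corollary}
\begin{proof}
Center the ball at the origin. A conjugate pair has $u_i=|x_i|^2-\psi(x_i)$, where
\[
\psi(x)=\max_j\big(2\ip x{y_j}-|y_j|^2+w_j\big)
\]
is convex and $1$-Lipschitz. Adding opposite constants to $u$ and $w$, we may assume $\psi(0)=0$. A change of $\psi$ by at most $t$ on the ball changes $u$ and $w$ by at most $t$, and $L$ by at most $2t$. By Bronshtein's theorem \cite{Bro}, the uniformly bounded and uniformly Lipschitz convex functions on a cube in $\bR^d$ have metric entropy $O(t^{-d/2})$ in the supremum norm. Hence $H(t)\le\bar ct^{-d/2}$. Choosing $t_J$ within a factor two of $\beta^{-2/d}$ gives the bounds on $\Phi$.

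No step increases the gap. By Theorem~\ref{thm:gsq}, an iteration of \sdb{} multiplies $(\bE\gap-\Phi)_+$ by at most $1-\frac25(1-s)\rho$. The same holds for \arbcd{} outside every $T$th iteration, hence for at least half of the first $k$ iterations. For Algorithm~\ref{alg:pair} the factor is $1-\frac25\rho$.
\end{proof}

\paragraph{Dimension one}
Here no additive error is needed. Call $C$ a Monge matrix if
\[
\mu_{ab}:=C_{a,b+1}+C_{a+1,b}-C_{ab}-C_{a+1,b+1}\ge0\qquad(1\le a,b<n).
\]
This holds for sorted points on a line and any convex function of $x_i-y_j$.

\begin{theorem}\label{thm:1d}
Let $C$ be a Monge matrix and let the marginals be arbitrary. A submatrix step from any plan $X$ satisfies
\[
\bE\,q(X;\sI)\le-v\gap(X),\qquad v=\Big(\frac{m(m-1)}{n(n-1)}\Big)^2,
\]
and this constant is best possible.
\end{theorem}
\begin{proof}
We use a discrete form of Hoeffding's covariance identity. For a matrix $Y\ge0$ let
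\[
U_{ab}=\sum_{i\le a,\,j>b}Y_{ij},\qquad V_{ab}=\sum_{i>a,\,j\le b}Y_{ij}.
\]
The entry $C_{ij}$ differs from $\sum_{a\ge i,\,b<j}\mu_{ab}$ by a row term and a column term. So $\ip CY$ equals $\sum\mu_{ab}U_{ab}$ plus a function of the marginals of $Y$. The marginals also fix $U_{ab}-V_{ab}$, and the monotone coupling of these marginals has $\min(U_{ab},V_{ab})=0$ for all $a,b$. Thus the cost of $Y$ exceeds the optimum for its own marginals by $\sum\mu_{ab}\min(U_{ab},V_{ab})$.

For $Y=X$ this excess is $\gap(X)$. For the restriction of $X$ to $R\times S$ it is $-q(X;\sI)$. Fix $a,b$, and write $U,V$ and $U',V'$ for the sums in these two cases. An entry counted in $U$ and an entry counted in $V$ lie in different rows and different columns, so $\bE[U'V']=vUV$. If $UV>0$, then
\[
\bE\min(U',V')\ge\frac{\bE[U'V']}{\max(U,V)}=v\min(U,V).
\]
Multiply by $\mu_{ab}$ and sum. Equality holds for the permutation plan that exchanges two adjacent indices.
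\end{proof}

\section{Random block coordinate descent with small working sets}\label{sec:lower}

We now show that the error $\beta^{-2/d}$ in Corollary~\ref{cor:fast} cannot be improved in subexponential time. In this section the marginals are uniform, and
\[
\beta=l/n\quad\text{for the four methods of \cite{XWZ}},\qquad\beta=\sqrt l\quad\text{for any other blind method}.
\]
We first record a property of uniform sets, bands and independent submatrices with at most $l$ entries. For any $j$ entries in distinct rows and distinct columns,
\begin{equation}\label{eq:spread}
\bP(\sI\text{ contains all $j$ entries})\le(el/n^2)^j .
\end{equation}
Indeed, the probability is at most $(l/n^2)^j$ for a uniform set and at most $(m/n)^{2j}$ for a submatrix. For a band, conditioning on the row permutation gives the bound $p^j/(n)_j\le(ep/n)^j$.

Start from $X^0=\Id/n$. A cycle is a feasible direction at $X^0$ exactly when its negative entries are diagonal. It is then described by a sequence of distinct indices $(i_1,\dots,i_j)$, $j\ge2$. With $i_{j+1}=i_1$, its cost is
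\begin{equation}\label{eq:cycle}
\sum_{t=1}^j\big(|x_{i_{t+1}}-y_{i_t}|^2-|x_{i_t}-y_{i_t}|^2\big).
\end{equation}
Call the sequence an \emph{exit} if this cost is at most zero. The iterate cannot move until a working set contains the cycle of an exit.

\begin{lemma}\label{lem:exit}
Consider a random instance in which each fixed sequence of $j$ distinct indices is an exit with probability at most $\pi_j$. The probability that the method leaves $X^0$ within $k$ iterations is at most $k\sum_{j\ge2}(e\beta)^j\pi_j$.
\end{lemma}
\begin{proof}
Consider the working sets that the method would choose if the iterate stayed at $X^0$. They are independent of the instance, and for \arbcd{} they include no momentum step. It suffices to show that each of them contains the cycles of at most $(e\beta)^j$ sequences of length $j$ in expectation.

For the methods of \cite{XWZ}, apply \eqref{eq:spread} to the diagonal entries of each of the at most $n^j$ sequences. For a general blind method, let $A$ be the indicator matrix of the working set. The number of sequences is at most $\operatorname{tr}(A^j)\le\|A\|_F^j\le l^{j/2}=\beta^j$.
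\end{proof}

\paragraph{A rotated random cloud}
The simplest example is a warm start. A cloud is matched to itself, and then one copy is turned slightly.

\begin{proposition}\label{prop:random}
Let $d\ge3$, and let $x_1,\dots,x_n$ be independent and uniform in the centered ball of diameter one. Let $y_i$ be the rotation of $x_i$ by the angle $\theta$ in the first two coordinates. Suppose that $\beta\ge1$ and
\[
\bar c\,(\log n/n)^{1/d}\le\theta\le c\beta^{-1/d}.
\]
Then $\gap(X^0)\ge c\theta^2$ with probability $1-O(1/n)$. The method leaves $X^0$ within $k$ iterations with probability at most $ke^{-1/\theta}$.
\end{proposition}
\begin{proof}
By Hoeffding's inequality, $\ip C{X^0}\ge c\theta^2$ with probability $1-e^{-cn}$. Each cloud is a uniform sample of the ball. By \cite[Theorem 1.1]{GS}, with probability $1-O(1/n)$ each is within $\infty$-Wasserstein distance $O((\log n/n)^{1/d})$ of the uniform measure. The optimal cost is then $O((\log n/n)^{2/d})$, which proves the first claim.

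For the second claim we repeat a classical computation \cite{Asp}. Identify the first two coordinates with $\mathbb C$, and let $(\hat x_h)$ be their unitary discrete Fourier transform along the sequence. They contribute
\[
2\sum_{h=1}^{j-1}|\hat x_h|^2\big(\cos\theta-\cos(\theta-2\pi h/j)\big)
\]
to \eqref{eq:cycle}. The other coordinates contribute the sum of their squared increments. As the points are distinct, there is no exit with $j<\pi/\theta$.

An exit satisfies $\sum_{t<j}|x_{i_{t+1}}-y_{i_t}|^2\le j\theta^2$. For every fixed $y$ we have $\bE\, e^{-|x_1-y|^2/\theta^2}\le\bar c\theta^d$. Markov's inequality and successive conditioning give $\pi_j\le e^j(\bar c\theta^d)^{j-1}$. If $c$ is small, the sum in Lemma~\ref{lem:exit} is at most $\theta^{-d}\sum_{j\ge\pi/\theta}e^{-j}\le e^{-1/\theta}$.
\end{proof}

\paragraph{The worst case}
At gap $\eps$, Proposition~\ref{prop:random} gives a waiting time $\exp(c\eps^{-1/2})$. To improve the exponent we replace circles by much longer closed curves. These must fill a constant fraction of the grid and admit no cheap shortcuts.

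\begin{lemma}\label{lem:lanes}
Let $J\ge2$ be an integer, $g=J^24^J$ and $D=J^22^J$. A square of side $7D$ contains $J^2$ vertex-disjoint directed cycles of the grid $\bZ^2$, called lanes, each with between $2g$ and $12g$ vertices. Moreover, there are $\Lambda\ge4g$ and a map $\phi$ from their vertices to $\bR/\Lambda\bZ$ such that
\begin{enumerate}
\item[(a)] along each directed edge of a lane, $\phi$ increases by an amount in $[2/3,2]$;
\item[(b)] for all vertices $z,z'$, the distance between $\phi(z)$ and $\phi(z')$ is at most $135|z-z'|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The construction is given in Appendix~\ref{app:lanes}.
\end{proof}

\begin{theorem}\label{thm:trap}
Let $d\ge2$, $1/n\le\eps\le c$ and $\beta\le c\min\{n,\eps^{-d/2}\}$. For every $k$ there is a point cloud instance with $\gap(X^0)\ge2\eps$ on which the method leaves $X^0=\Id/n$ within $k$ iterations with probability at most
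\[
k\exp\Big(-\frac{c}{\eps\log^2(1/\eps)}\Big).
\]
\end{theorem}
\begin{proof}
Put $\theta=1/2500$. Choose the largest $J$ for which $D=J^22^J$ satisfies $\theta/(128dD^2)\ge2\eps$. Then
\[
D^2=\Theta(1/\eps),\qquad g=D^2/J^2\ge\frac{c}{\eps\log^2(1/\eps)},\qquad 24g\le1/\eps\le n .
\]

{\it The instance.} Copy the lanes of Lemma~\ref{lem:lanes} to every height in $\{1,\dots,D\}^{d-2}$, and let $\phi$ ignore the height. Call the resulting vertices sites. Since $J^2g=D^2$, their number $K$ lies in $[2D^d,12D^d]$. Let $e(z)$ be the unit vector from a site $z$ to its successor on its lane.

List the sites lane by lane, repeat the list periodically, and let $z_1,\dots,z_n$ be its first $n$ terms. Each site is used at most $M=\lceil n/K\rceil$ times. Put
\[
x_i=z_i,\qquad y_i=z_i+(\tfrac12+\theta)e(z_i).
\]
A step of a sequence from the site $z$ to the site $z+\Delta$ contributes $|\Delta|^2-(1+2\theta)\ip\Delta{e(z)}$ to \eqref{eq:cycle}. Call the step forward if $\Delta=e(z)$. Every other integer vector $\Delta$ has $\ip\Delta{e(z)}\le|\Delta|^2/2$. Therefore
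\begin{equation}\label{eq:step}
\text{a forward step costs }-2\theta,\qquad\text{any other step costs at least }|\Delta|^2/3 .
\end{equation}
At least $n-12g\ge n/2$ indices belong to complete copies of lanes. Going forward around all these copies shows that $\gap(X^0)\ge\theta$ in grid units.

{\it Exits are long.} Take a sequence of cost at most zero whose sites are not all equal. Let $a$ be its number of forward steps, and let $\Sigma$ be the sum of $|\Delta|^2$ over its other steps. By \eqref{eq:step}, $\Sigma\le6\theta a$, and hence $a\ge1$. Lift the increments of $\phi$ to real numbers as in (a) and (b). The other steps contribute at most $135\Sigma\le a/3$ in absolute value, so the total lies in $[a/3,7a/3]$. The sequence is closed, so the total is a multiple of $\Lambda$. It is positive, which gives $a\ge3\Lambda/7\ge g$.

{\it Exits are few.} Put $Z=2+\sum_{\Delta\in\bZ^d}e^{-|\Delta|^2/3}$. The number of sequences of length $j$ and cost at most zero is bounded by the sum of $e^{-\text{cost}}$ over all sequences of that length. There are $n\le MK$ choices of the first index. By \eqref{eq:step}, summing over each later index gives a factor at most $MZ$, and the closing step gives a factor at most $2$. So there are at most $K(MZ)^j$ such sequences.

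{\it Perturbation and scaling.} Translate each pair $(x_i,y_i)$ by its own small vector $\zeta_i$, with all $\zeta_i$ distinct. A sequence within one site now has cost $\sum_t|\zeta_{i_{t+1}}-\zeta_{i_t}|^2>0$. If the $\zeta_i$ are small enough, all positive costs stay positive and the gap stays at least $\theta/2$. Every exit of the new instance is then one of the long sequences counted above. Divide all coordinates by $8\sqrt d\,D$. This gives a point cloud instance with $\gap(X^0)\ge2\eps$.

{\it The waiting time.} Relabel the pairs by a uniform random permutation. Then $\pi_j=0$ for $j<g$, and $\pi_j\le K(MZ)^j/(n)_j\le K(eMZ/n)^j$ for all $j$. Since $M/n\le1/K+1/n$, the assumption on $\beta$ gives $e^2\beta MZ/n\le e^{-2}$. Hence, for small $\eps$,
\[
\sum_j(e\beta)^j\pi_j\le2Ke^{-2g}\le e^{-g}.
\]
By Lemma~\ref{lem:exit}, some labeling has the required property.
\end{proof}

The exponent $1/\eps$ is best possible up to logarithms, even for arbitrary costs.

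\begin{proposition}\label{prop:slow}
For uniform marginals, any $C\in[0,1]^{n\times n}$, any initial plan and any integer $h\ge1$, \sdb{} and \arbcd{} satisfy
\[
\bE\gap(X^k)\le\frac1h+\exp\big(-sn^{-4h}k/2\big).
\]
\end{proposition}
\begin{proof}
As in Corollary~\ref{cor:fast}, it suffices to show that a random band satisfies
\[
\bE\,q(X;\sI)\le-n^{-4h}\big(\gap(X)-1/h\big).
\]
The function $q(\cdot\,;\sI)$ is convex and the gap is affine. By Birkhoff's theorem and relabeling, we may therefore assume $X=\Id/n$.

Take an optimal permutation. Cut each of its cycles with more than $2h$ indices into consecutive pieces of between $h$ and $2h$ indices, and close up each piece. At most $n/h$ assignments change, so the resulting plan has gap at most $1/h$. Its cycles are disjoint, and any subset of them can be applied to $X$.

A cycle on $j$ rows and $j$ columns fits in a band of width three. To see this, use the entries $(1,1)$, $(j,j)$ and $(t,t+1),(t+1,t)$ for $t<j$. So the cycle lies in the random band with probability at least $n^{-2j}\ge n^{-4h}$. Summing over the cycles of negative cost proves the claim.
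\end{proof}

\paragraph{The critical size}
Let $k^*(\eps)$ be the least $k$ such that $\bE\gap(X^k)\le\eps$ for every point cloud instance of size $n$ in $\bR^d$, every initial plan and every choice of minimizers. In part (ii) below, only permutation plans are admitted as initial plans.

\begin{theorem}\label{thm:main}
Let $d\ge3$, $1/n\le\eps\le c$ and $l=m^2\le cn^2$.
\begin{enumerate}
\item[(i)] For \sdb{} and \arbcd,
\[
\begin{array}{ll}
k^*(\eps)=\Theta\big((n^2/l)\log(1/\eps)\big)&\quad\text{if }l\ge\bar c\,n\eps^{-d/2},\\[2mm]
\dfrac{c}{\eps\log^2(1/\eps)}\le\log k^*(\eps)\le\dfrac{\bar c\log n}\eps&\quad\text{if }l\le c\,n\eps^{-d/2}.
\end{array}
\]
The lower bound in the second line also holds for \rbcd{} and \db.
\item[(ii)] If $l\ge\bar c\eps^{-d}$, Algorithm~\ref{alg:pair} has $k^*(\eps)=O((n/m)\log(1/\eps))$. If $l\le c\eps^{-d}$, every blind method has $\log k^*(\eps)\ge c/(\eps\log^2(1/\eps))$.
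\end{enumerate}
For $d=2$ the same statements hold, with the two sufficient sizes multiplied by $\log(1/\eps)$ and $\log^2(1/\eps)$, respectively.
\end{theorem}
\begin{proof}
The sufficient sizes give $\Phi(\beta)\le\eps/2$, so Corollary~\ref{cor:fast} yields the fast upper bounds. Proposition~\ref{prop:slow} with $h=\lceil2/\eps\rceil$ yields the slow upper bound. The exponential lower bounds follow from Theorem~\ref{thm:trap}, because the expected gap exceeds $\eps$ as long as the probability of leaving $X^0$ is below $1/2$.

It remains to prove the lower bound in the first line of (i). Let $L\ge0$ be the reduced cost matrix of an optimal dual solution, so that $\gap(X)=\ip XL$ for all plans $X$. A given entry belongs to a band or a submatrix with probability at most $l/n^2$. A momentum step only uses entries that have changed before. Hence
\[
\bE\gap(X^k)\ge(1-l/n^2)^k\gap(X^0).
\]
Split each cloud in the same way, as evenly as possible, between two points at distance one. Then some plan has $\gap(X^0)\ge1/2$, and the bound follows.
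\end{proof}

\begin{remark}
(i) Working sets of size $O(n)$ give the methods of \cite{XWZ} a bounded effective batch size. With the same memory, Algorithm~\ref{alg:pair} reaches the gap $O(n^{-1/d})$ in $O(\sqrt n\log n)$ iterations when $d\ge3$.

(ii) For $d\ge3$, Algorithm~\ref{alg:pair} reaches the gap $O(m^{-2/d})$ after $O(\log m)$ visits per point. When $m\le cn$, further iterations improve the worst-case gap by at most a constant factor until $k$ exceeds $\exp(cm^{2/d}/\log^2m)$.
\end{remark}

\section{Random block coordinate descent from a prescribed initial plan}\label{sec:cold}

The experiments in \cite{XWZ} start from the product plan, and one might hope that this avoids all traps. It does not. We construct two instances with different solutions on which the method makes exactly the same moves.

\begin{theorem}\label{thm:cold}
Run \rbcd, \db{} or \sdb{} with uniform marginals from any prescribed plan $X^0$.
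\begin{enumerate}
\item[(i)] Let $n\ge3$ be odd and $k\le\frac12\big(n^2/(el)\big)^n$. Some point cloud instance in $\bR^4$ has $\bE\gap(X^k)\ge cn^{-6}$. For \db{} and \sdb, this also holds for all $k\le(n!)^2/(2np^{2n-1})$.
\item[(ii)] Let $h\ge3$ divide $n$, let $a=\lceil2h/3\rceil$, and let $k\le\frac12\big(an/(e^2l)\big)^a$. Some $C\in[0,1]^{n\times n}$ has $\bE\gap(X^k)\ge1/(12h)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $C^+$ and $C^-$ be two cost matrices, with gaps $\gap_+$ and $\gap_-$. Suppose that each cycle in $\sI$ has nonzero costs of the same sign under both. By the optimality criterion of Section~\ref{sec:setup}, the two subproblems from a common plan have the same unique solution. Thus two runs with the same working sets coincide until a working set violates this condition.

In each part we show that the runs coincide for $k$ iterations with probability at least $1/2$. We also bound $\gap_+(X)+\gap_-(X)$ from below for all plans $X$. One of the two expected gaps is then at least a quarter of that bound. Let $Q$ be the permutation matrix with ones at the entries $(j+1,j)$, with indices modulo $n$.

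(i) Define the nonnegative integer matrix $B$ by
\[
B_{ij}=(i-j)(i-j-1)\quad(j<n),\qquad B_{in}=i^2\quad(i<n),\qquad B_{nn}=0 .
\]
The identity is the only permutation of zero $B$-cost, and $\ip BQ=1$. Up to row and column terms, $B$ is a matrix of squared distances in the plane. The sources are $(i,0)$ for $i<n$, and $(n,n)$. The sinks are $(j+\frac12,0)$ for $j<n$, and $(0,n/2)$.

Put $\omega=\pi-\pi/n$, $\gamma=\cos\frac\pi{2n}$, and
\[
P_{ij}=\cos\Big((j+1-i)\omega+\frac\pi{2n}\Big),\qquad\eta_\pm=\frac{1\pm n^{-3}}{2n\gamma},\qquad C^\pm=B-\eta_\pm P .
\]
Up to a constant, $-\eta_\pm P$ is a matrix of squared distances between points on a circle of radius $\sqrt{\eta_\pm/2}$. So both instances are realized in $\bR^4$, with diameter $O(n)$.

Since $n$ is odd, the multiples of $\omega$ form a regular $n$-gon. Column $j$ of $P$ equals $\gamma$ in row $j+1$ and $-\gamma$ in row $j$. Its other entries have absolute value at most $\cos\frac{3\pi}{2n}\le\gamma-4/n^2$. Hence every cycle $E$ other than $\pm(Q-\Id)$ has $|\ip PE|\le2n\gamma-4/n^2$, which gives $\eta_\pm|\ip PE|<1$. As $\ip BE$ is an integer, the two costs of such a cycle have the same sign or are both zero.

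The identity is optimal for the average cost $B-P/(2n\gamma)$. Indeed, any other permutation increases the $B$-cost by at least $1$ and the $P$-value by at most $2n\gamma$. So every plan $X$ satisfies
\[
\gap_+(X)+\gap_-(X)\ge\frac{\ip{C^++C^-}\Id-\ip{C^+}Q-\ip{C^-}\Id}n=\frac{\ip{C^+}{\Id-Q}}n=n^{-4}.
\]
Apply the same small generic perturbation to the first two coordinates of both instances. Cycles of cost zero acquire equal nonzero costs, and the other signs are unchanged. After scaling, the sum of the gaps is at least $cn^{-6}$.

The runs coincide until a working set contains the cycle $Q-\Id$. By \eqref{eq:spread}, this has probability at most $(el/n^2)^n$ per iteration. A proper submatrix never contains this cycle. Placing its $2n$ vertices one after another shows that it can be put in the band in at most $np^{2n-1}$ ways, out of $(n!)^2$.

(ii) Let $B_{ij}\in\{0,\dots,h-1\}$ be the residue of $i-j$ modulo $h$, and put
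\[
C^\pm=\big(B-(1\pm\tfrac12)Q\big)/h .
\]
For every cycle $E$, the number $\ip BE$ is a multiple of $h$. If $E$ contains fewer than $a$ entries of $Q$, then $\frac32|\ip QE|<h$. So its two costs have the same sign or are both zero. Also,
\[
C^++C^-=2(B-Q)/h\ge0,\qquad\ip{C^+}{Q/n}=-1/(2h),\qquad\ip{C^-}{\Id/n}=0 .
\]
The sum of the gaps is therefore at least $1/(2h)$. Add to both matrices the constant $3/(4h)$ and the same small generic matrix. The entries now lie in $[0,1]$, ties are broken identically, and the sum of the gaps is at least $1/(3h)$. By \eqref{eq:spread}, a working set contains $a$ entries of $Q$ with probability at most $\binom na(el/n^2)^a\le(e^2l/(an))^a$.
\end{proof}

\begin{remark}
For fixed $p$, part (i) shows that the rate constant $(n!)^{-2}$ of \cite{XWZ} is correct up to a factor $e^{O(n)}$. Part (ii) shows that, for general costs, the waiting time from the product plan is exponential in $1/\eps$ at the accuracies $\eps=1/(13h)\le cn/l$.
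\end{remark}

\section{Conclusion}\label{sec:conclusion}

For point clouds in dimension $d\ge3$, block descent on random submatrices has two phases. It converges at the ideal linear rate down to a gap of order $\beta^{-2/d}$. In the worst case it needs exponential time to go further. The effective batch size $\beta$ is $l/n$ for independently sampled rows and columns, and $\sqrt l$ for matched pairs. No blind rule improves on the latter by more than a constant factor.

Several questions are not settled here. The critical size is established for the worst initial plan. From the product plan, our geometric lower bound applies only at accuracy of order $n^{-6}$, and it does not cover \arbcd. In the plane, the critical size is known only up to logarithmic factors. Finally, the constants have not been optimized, so the results give the scaling of the right subproblem size and not its numerical value.

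\appendix
\section{Proof of Lemma~\ref{lem:lanes}}\label{app:lanes}

We open corridors in a space-filling curve at all scales and then thicken the result. The first step follows the classical ideas behind curves of positive area \cite{Osg} and snowflake embeddings \cite{Asd}.

\paragraph{A loop without cheap shortcuts}
We construct a simple closed grid polygon $\Gamma\subset[0,\frac32 2^J]^2$ of length $|\Gamma|\in[4^J,2\cdot4^J]$ such that
\begin{equation}\label{eq:loop}
d_\Gamma(z,z')\le10J^2|z-z'|^2
\end{equation}
for all grid points $z,z'$ on $\Gamma$. Here $d_\Gamma$ is the distance along $\Gamma$.

Moore's closed version of the Hilbert curve \cite{Sag} is a Hamiltonian cycle of the grid $\{0,\dots,2^J-1\}^2$ that visits the points of each dyadic square consecutively. On both axes, stretch the interval $[a-1,a]$ to the length $\lceil2^i/J\rceil$, where $2^i$ is the largest power of two dividing $a$. Each axis then has length at most $2^J+2^{J-1}$. Let $\Gamma$ be the image of the cycle.

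Consider the arc that traverses a dyadic square of side $2^j$. It has at most $4^{j-i}$ edges that join different dyadic squares of side $2^i$. So its stretched length is at most $\sum_i4^{j-i}2^i\le2\cdot4^j$. The same count bounds $|\Gamma|$.

To prove \eqref{eq:loop}, let $\delta=|z-z'|\ge1$, and let $j$ be the least integer with $2^j>J\delta$. Then $4^j\le4J^2\delta^2$. If $j\ge J$, we have $d_\Gamma(z,z')\le4^J\le4J^2\delta^2$.

Suppose $j<J$. On each axis, the images of the dyadic intervals with $2^j$ points are closed \emph{segments}, separated by open \emph{corridors} of width greater than $\delta$. Call a product of two segments a block. Each point of $\Gamma$ either lies in a block or has exactly one coordinate in a corridor. In the second case it lies on a straight connector between consecutive blocks. On each axis, the interval between the coordinates of $z$ and $z'$ either lies in a corridor or meets exactly one segment.
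\begin{itemize}
\item Suppose it lies in a corridor on some axis. Then the other coordinates of $z$ and $z'$ lie in one segment, so both points are on connectors between the same two blocks. There are at least four blocks and each is visited once, so this connector is unique. Thus $d_\Gamma(z,z')=\delta$.
\item Otherwise the two segments that are met determine a block. Each of $z,z'$ lies in this block or reaches it along a connector within distance $\delta$. Thus $d_\Gamma(z,z')\le2\cdot4^j+2\delta\le10J^2\delta^2$.
\end{itemize}

\paragraph{Thickening}
Let $p_t$, $t\in\bZ/|\Gamma|\bZ$, be the successive grid points of $\Gamma$. Let $e_t=p_{t+1}-p_t$, and let $\nu_t$ be its left unit normal. Put $\omega_t=\nu_t$ if $\nu_{t-1}=\nu_t$, and $\omega_t=\nu_{t-1}+\nu_t$ otherwise. Set $W=J^2$ and $A=4W$. Let $T_t$ be the trapezoid formed by the points
\[
z=(1-\tau)(Ap_t+u\omega_t)+\tau(Ap_{t+1}+u\omega_{t+1}),\qquad0\le\tau\le1,\quad0\le u\le W .
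\]
On $T_t$ define $\phi(z)=A(t+\tau)$ modulo $\Lambda=A|\Gamma|$. Note that $\Lambda\in[4g,8g]$. We compare the values of $\phi$ at two points in three cases.

{\it The same trapezoid.} In coordinates with origin $Ap_t$ and axes $e_t,\nu_t$, the point $z$ is $(\xi,u)$, where
\[
\xi=ua+\tau\big(A+u(a'-a)\big),\qquad a=\ip{\omega_t}{e_t},\quad a'=\ip{\omega_{t+1}}{e_t}.
\]
Since $a,a'\in\{0,\pm1\}$, the coefficient of $\tau$ lies in $[A/2,3A/2]$. So $z$ determines $(\tau,u)$, and we have $\partial_\xi\phi\in[2/3,2]$ and $|\partial_u\phi|\le2$. Hence $\phi$ is $3$-Lipschitz on the convex set $T_t$.

{\it Consecutive trapezoids.} Points $z\in T_t$ and $z'\in T_{t-1}$ have the form
\[
z=Ap_t+u\omega_t+\lambda e_t,\qquad z'=Ap_t+u'\omega_t-\lambda'e_{t-1},\qquad\lambda,\lambda'\ge0 .
\]
Since $\det(e_t,\omega_t)=\det(e_{t-1},\omega_t)=1$, we get $\lambda+\lambda'=\det(z-z',\omega_t)\le\sqrt2|z-z'|$. So the trapezoids meet only along their common side. The two values of $\phi$ differ by at most $2(\lambda+\lambda')\le3|z-z'|$.

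{\it Other trapezoids.} Let $z\in T_t$ and $z'\in T_{t'}$. The corresponding unit edges of $\Gamma$ are disjoint, so their distance in the maximum norm is at least one. Thus $\delta=|z-z'|\ge A-2W=A/2$. Every point of $T_t$ is within $3A/2$ of $Ap_t$, so $A|p_t-p_{t'}|\le\delta+3A\le7\delta$. By \eqref{eq:loop}, the two values of $\phi$ differ by at most
\[
A\big(d_\Gamma(p_t,p_{t'})+1\big)\le11AJ^2|p_t-p_{t'}|^2\le\frac{539J^2}A\,\delta^2\le135\delta^2 .
\]

The three cases show that $\phi$ is well defined and that the curves $u=0,\dots,W-1$ are simple and disjoint. They have integer corners and axis-parallel sides, and we take them as the lanes. Each has length in $[\Lambda/2,3\Lambda/2]\subset[2g,12g]$. All lie in a square of side $6D+2W\le7D$. Property (a) is the bound on $\partial_\xi\phi$. Property (b) follows from the three cases, since distinct grid points are at distance at least one. \qed

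\end{document}
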